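\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm,braket,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A dimension count for the variance of the quantum Fisher kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum kernel is of little use if its values concentrate exponentially in the number of qubits.
Suzuki, Kawaguchi and Yamamoto showed that their quantum Fisher kernel has this vanishing similarity issue for globally random circuits, but escapes it in the shallow layers of an alternating layered ansatz.
Their proof integrates over the blocks of two circuits one at a time.
In this work, we give a short, self-contained proof of the whole theorem that needs no Haar integration formula.
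Each term of the kernel is the real inner product of two independent unit vectors.
For globally random circuits, symmetry then determines the exact variance.
For $m$-qubit blocks at depth $d$ and a pure product input, the vectors have at most $2^{md+1}$ real coordinates, so the Cauchy--Schwarz inequality shows that the variance is at least $2^{-(md+1)}$.
This improves the original bound for all $m$ and $d$.
The argument also covers arbitrary initial states and the sum of all terms.
\end{abstract}

\maketitle

\section*{Introduction}

Quantum kernel methods encode data in quantum circuits and pass the resulting similarities to a classical learner \cite{havlicek,schuld}.
For many encodings, the similarity of two inputs is exponentially close to a constant, and exponentially many measurements are needed to extract information from it \cite{huang,kubler,thanasilp}.
This is known as exponential concentration, or the \textit{vanishing similarity issue}.

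As a remedy, Suzuki, Kawaguchi and Yamamoto \cite{sky} introduced the quantum Fisher kernel based on the anti-symmetric logarithmic derivative (ALDQFK).
Consider an $n$-qubit circuit $U(\bm{x},\bm{\theta})$ with input $\bm{x}$ and initial state $\rho_0$, in which $\theta_i$ is the angle of a rotation generated by a single-qubit Pauli operator $B_i$.
Write $U_{1:i}$ for the part of the circuit that ends with this rotation, and put
\begin{equation}
\label{eq:A}
 A_i=U_{1:i}^\dagger(\bm{x},\bm{\theta})\,B_i\,U_{1:i}(\bm{x},\bm{\theta}).
\end{equation}
Define $A_i'$ in the same way from a second input $\bm{x'}$.
The kernel analyzed in Ref.~\cite{sky} is
\begin{equation}
\label{eq:kernel}
 k_{QF}^A=\sum_i k_i,\qquad
 k_i=\frac12\Tr\left[\rho_0\{A_i,A_i'\}\right].
\end{equation}
The main theorem of that paper gives the expectation and the variance of $k_i$ for globally random circuits.
For the alternating layered ansatz (ALA), it gives the expectation and a lower bound on the variance that is independent of $n$.

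The original proof is the only one we know of.
Following the technique of Ref.~\cite{cerezo21}, it splits $k_i^2$ into three terms and applies second-moment Haar formulas to every block in both light-cones.
The result is a double sum of subsystem purities, whose coefficients must then be estimated.
A related analysis was later carried out for projected quantum kernels \cite{suzukili}.
For barren plateaus, other arguments follow swap operators or Pauli strings through the circuit \cite{cerezo23,zhang}; these too keep track of the action of the individual blocks.

In this work, we prove the theorem without following anything through the circuit except the support of $B_i$.
The kernel is an inner product by construction, and the relevant vectors have length exactly one.
Independent, identically distributed unit vectors in $\mathbb{R}^N$ have mean square inner product at least $1/N$.
It therefore suffices to count the qubits in the light-cone.

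This inequality is not new.
It is the probabilistic form \cite{ehler} of the Welch bound \cite{welch}, and we include its one-line proof.
The quantity it bounds, called the frame potential, has been used to measure the expressibility of circuits, including the ALA \cite{sim,nakaji}.
We also mention that Ref.~\cite{kubler} studies quantum kernels through the second moment of the feature map, and that Ref.~\cite{cerezo23} explains the absence of barren plateaus by confinement to a small subspace.
Our contribution is to show that, for the ALDQFK, these elementary ideas replace the entire calculation and strengthen its outcome.

\section*{Results}

\subsection*{Motivating example}

Take a single qubit and two independent Haar random circuits.
Then $A_i=\bm{u}\cdot\bm{\sigma}$ and $A_i'=\bm{u'}\cdot\bm{\sigma}$, where $\bm{\sigma}=(X,Y,Z)$ and $\bm{u},\bm{u'}$ are independent uniform unit vectors in $\mathbb{R}^3$.
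Hence $k_i=\bm{u}\cdot\bm{u'}$.
Its expectation is zero, and its variance is $1/3$, the reciprocal of the dimension.
For the ALA the corresponding vectors need not be uniform.
However, a lack of uniformity can only increase the mean square inner product, so we never have to find their distribution.

\subsection*{Circuits and assumptions}

We use the two circuit models of Ref.~\cite{sky}.
A random unitary is a \textit{2-design} if, for $s=1,2$, each monomial of degree $s$ in its entries and degree $s$ in their conjugates has the same average as under the Haar measure.
Every $t$-design with $t\ge2$ is a 2-design.

(1) \textit{Globally random circuits.}
The unitaries $U_{1:i}(\bm{x},\bm{\theta})$ and $U_{1:i}(\bm{x'},\bm{\theta})$ are independent 2-designs on all $n$ qubits.

(2) \textit{The ALA.}
Both circuits have the same brickwork layout of $m$-qubit blocks, with consecutive layers offset by $m/2$ qubits.
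For $m=1$ this means a tensor product of single-qubit circuits.
Suppose that $\theta_i$ belongs to a block in layer $d$.
Let $\tilde W$ be the part of that block ending with the rotation by $\theta_i$, and let $V$ be the product of the earlier blocks in its backward light-cone.
All other gates cancel in Eq.~\eqref{eq:A}, so
\begin{equation}
\label{eq:cone}
 A_i=V^\dagger\tilde W^\dagger B_i\tilde WV .
\end{equation}
The unitary $\tilde W$, the blocks of $V$, and their counterparts for $\bm{x'}$ are independent 2-designs on the qubits they act on.

Independence is implicit in Ref.~\cite{sky}, where these unitaries are integrated separately.
It cannot simply be dropped, since two equal circuits give $k_i=1$.

\subsection*{Main results}

The following is Theorem~1 of Ref.~\cite{sky}, with a stronger bound inserted in Eq.~\eqref{eq:ala}.
We prove it in Sec.~II of the Supplementary Information (SI).

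\begin{theorem}
\label{thm:main}
Let $\rho_0$ be a pure state.

$(1)$ For globally random circuits, $\E[k_i]=0$ and
\begin{equation}
\label{eq:global}
 \Var[k_i]=\frac{2^n}{2(2^{2n}-1)}
 \left(1+\frac{2^n-2}{2^n(2^n+1)}\right).
\end{equation}

$(2)$ For the ALA, $\E[k_i]=0$.
If $\rho_0$ is moreover a tensor product of single-qubit states, then
\begin{equation}
\label{eq:ala}
\begin{split}
 \Var[k_i]&\ge\frac{1}{2^{md+1}}\\
 &>\frac{2^{2md}(2^{md}-1)}{2(2^{2m}-1)^2(2^m+1)^{4(d-1)}} .
\end{split}
\end{equation}
\end{theorem}

The last expression is the original bound.
For $m=2$ it decays like $(64/625)^d$, whereas the new one decays like $4^{-d}$.
For an $m$-qubit block in the first layer, the variance is given by Eq.~\eqref{eq:global} with $n=m$, so the new bound is asymptotically exact there as $m\to\infty$.

We remark that the statement in Ref.~\cite{sky} once prints the index $j$ on the second operator.
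Its hypotheses and its calculation concern $j=i$, as does the kernel in Eq.~\eqref{eq:kernel}, and this is the case stated here.

The same argument gives two extensions, proved in SI Sec.~III.

\begin{prop}
\label{prop:ext}
Consider the ALA with an arbitrary, possibly mixed, initial state $\rho_0$.

$(1)$ Let $r$ be the rank of the reduced state of $\rho_0$ on the light-cone of $\tilde W$.
Then $\E[k_i]=0$ and
\begin{equation}
\label{eq:mixed}
 \Var[k_i]\ge\frac{1}{r\,2^{md+1}}\ge\frac{1}{2^{2md+1}} .
\end{equation}

$(2)$ Suppose that the design assumption holds for every $i$, and that the gate sequences of the two circuits are independent and identically distributed.
Then
\begin{equation}
\label{eq:sum}
 \Var\left[k_{QF}^A\right]\ge\sum_i\Var[k_i].
\end{equation}
\end{prop}

The supplement of Ref.~\cite{sky} also treats initial states that satisfy two inequalities between subsystem purities.
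Its bound for these states is the last expression in Eq.~\eqref{eq:ala} divided by $2^{2md}$, which is less than $2^{-(3md+1)}$.
Equation~\eqref{eq:mixed} improves that bound and needs no condition on the state.
Equation~\eqref{eq:sum} shows that the terms from deep layers cannot cancel the variance supplied by shallow ones.
It follows from the nonnegativity of the covariances, a property noted for projected kernels in Ref.~\cite{suzukili}.

\section*{Conclusion}

A shallow term of the ALDQFK has large variance because it is the inner product of two independent, centered unit vectors with the same second moments in a space of small dimension.
No recursion over layers is needed to see this.
The argument also explains a difference from projected quantum kernels, which can concentrate on highly entangled inputs even at small depth \cite{suzukili}.
For the ALDQFK, entanglement in the input does not shorten the vectors, and it multiplies our dimension count by at most $2^{md}$.

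\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Supplementary Information}
\end{center}

\section{Preliminaries}

We regard $\mathbb{C}^D$ as $\mathbb{R}^{2D}$, with inner product $v\cdot v'=\mathrm{Re}\braket{v|v'}$.
The only lemma we need is the Welch bound \cite{welch,ehler}.

\begin{lemma}
\label{lem:welch}
Let $v,v'$ be independent, identically distributed unit vectors in $\mathbb{R}^N$, and let $C_{ab}=\E[v_av_b]$.
Then
\begin{equation}
\label{eq:welch}
 \E\left[(v\cdot v')^2\right]=\sum_{a,b}C_{ab}^2\ge\frac1N .
\end{equation}
\end{lemma}

\begin{proof}
Averaging $(v\cdot v')^2=\sum_{a,b}(v_av_b)(v'_av'_b)$ gives the equality.
Since $\sum_aC_{aa}=1$, the Cauchy--Schwarz inequality gives $\sum_aC_{aa}^2\ge1/N$.
\end{proof}

\section{Proof of Theorem}

Fix $i$, write $A,A',B$ for $A_i,A_i',B_i$, and let $\rho_0=\ket{\psi}\!\bra{\psi}$.
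As functions of any one of the independent random unitaries and its conjugate, $A$ and $k_i$ are constant or of degree $(1,1)$, and $k_i^2$ is of degree $(2,2)$.
We may therefore replace these unitaries by Haar random ones without changing $\E[A]$, $\E[k_i]$ or $\E[k_i^2]$.

The operators $A$ and $A'$ are now independent and identically distributed.
They are unitary and Hermitian, so $v=A\ket{\psi}$ and $v'=A'\ket{\psi}$ are unit vectors, and
\begin{equation}
\label{eq:inner}
 k_i=\mathrm{Re}\bra{\psi}AA'\ket{\psi}=v\cdot v' .
\end{equation}

Choose a Pauli operator $Q$ on the same qubit as $B$ with $QBQ=-B$.
Multiplying the Haar unitary next to $B$ (that is, $U_{1:i}$ or $\tilde W$) on the left by $Q$ preserves its distribution and turns $A$ into $-A$.
Thus $\E[A]=0$, and in both cases
\begin{equation}
 \E[k_i]=\E[v]\cdot\E[v']=0,\qquad
 \Var[k_i]=\E\left[(v\cdot v')^2\right].
\end{equation}

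\subsection{Case (1): Globally random circuits}

Put $D=2^n$ and $U=U_{1:i}(\bm{x},\bm{\theta})$.
Take an orthonormal basis $e_1=\ket{\psi},e_2,\dots,e_D$, and define real coordinates by $v=\sum_j(v_{2j-1}+\mathrm{i}v_{2j})e_j$.
Since $A$ is Hermitian, $v_1=\bra{\psi}A\ket{\psi}$ and $v_2=0$.

If a unitary $T$ fixes $\ket{\psi}$, then the substitution $U\mapsto UT^\dagger$ preserves the Haar measure and sends $v$ to $Tv$.
For $j\ge2$, the choice $e_j\mapsto-e_j$ shows that $v_{2j-1}$ and $v_{2j}$ are uncorrelated with all other coordinates.
The choice $e_j\mapsto\mathrm{i}e_j$ shows that they are uncorrelated with each other and have the same mean square.
Permuting $e_2,\dots,e_D$ shows that this mean square does not depend on $j$.
As the matrix $C$ of Lemma~\ref{lem:welch} has trace one,
\begin{equation}
 C=\mathrm{diag}\left(\alpha,\,0,\,\frac{1-\alpha}{2D-2},\,\dots,\,\frac{1-\alpha}{2D-2}\right),
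 \qquad
 \alpha=\E\left[\bra{\phi}B\ket{\phi}^2\right],\quad \ket{\phi}=U\ket{\psi}.
\end{equation}

All $D^2-1$ non-identity Pauli strings $P$ are unitarily conjugate to $B$, so each satisfies $\E[\bra{\phi}P\ket{\phi}^2]=\alpha$.
Parseval's identity for $\ket{\phi}\!\bra{\phi}$ in the Pauli basis reads $1+\sum_{P\ne\mathbb{I}}\bra{\phi}P\ket{\phi}^2=D$.
Averaging it gives $\alpha=1/(D+1)$.
The equality in Lemma~\ref{lem:welch} now yields
\begin{equation}
 \Var[k_i]=\alpha^2+\frac{(1-\alpha)^2}{2D-2}
 =\frac{D^2+2D-2}{2(D-1)(D+1)^2}
 =\frac{D}{2(D^2-1)}\left(1+\frac{D-2}{D(D+1)}\right),
\end{equation}
which is Eq.~\eqref{eq:global}.

\subsection{Case (2): The ALA}

Let $S$ be the set of qubits in the light-cone of $\tilde W$.
The cone has width at most $m$ in layer $d$, and each of the $d-1$ earlier layers adds at most $m/2$ qubits on either side.
Hence $|S|\le md$.

By Eq.~\eqref{eq:cone}, $A$ and $A'$ act only on $S$.
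For a product state $\ket{\psi}=\ket{\psi_S}\otimes\ket{\psi_{\bar S}}$, the vectors $v$ and $v'$ therefore lie in the fixed subspace $\mathbb{C}^{2^{|S|}}\otimes\ket{\psi_{\bar S}}$, whose real dimension is at most $2^{md+1}$.
Lemma~\ref{lem:welch} gives
\begin{equation}
 \Var[k_i]\ge\frac{1}{2^{md+1}} .
\end{equation}

It remains to compare this with the original bound.
Put $q=2^m$ and $M=q^d\ge2$.
By the binomial theorem,
$(q^2-1)(q+1)^{2(d-1)}\ge(q^2-1)\sum_{j=0}^{d-1}q^{2j}=M^2-1$.
The last expression in Eq.~\eqref{eq:ala} is thus at most
\begin{equation}
 \frac{M^2(M-1)}{2(M^2-1)^2}
 =\frac{1}{2M}\cdot\frac{M^3}{M^3+(M^2-M-1)}
 <\frac{1}{2M}=\frac{1}{2^{md+1}} .
\end{equation}
This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition}

\subsection{Case (1): Arbitrary initial states}

Since $A$ and $A'$ act only on $S$, the term $k_i$ depends on $\rho_0$ only through its reduced state on $S$.
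Let $\ket{\psi}\in\mathbb{C}^{2^{|S|}}\otimes\mathbb{C}^r$ purify that reduced state.
The argument at the start of Sec.~II applies to $v=(A\otimes\mathbb{I})\ket{\psi}$ and $v'=(A'\otimes\mathbb{I})\ket{\psi}$, and gives $k_i=v\cdot v'$ and $\E[k_i]=0$.
These vectors have at most $r\,2^{md+1}$ real coordinates, and $r\le2^{md}$.
Lemma~\ref{lem:welch} gives Eq.~\eqref{eq:mixed}.

\subsection{Case (2): The full kernel}

Here we keep the actual distribution of the gates.
Let $\ket{\psi}$ purify $\rho_0$, and put $v^{(i)}=(A_i\otimes\mathbb{I})\ket{\psi}$ and $v'^{(i)}=(A_i'\otimes\mathbb{I})\ket{\psi}$, so that $k_i=v^{(i)}\cdot v'^{(i)}$.
Every $k_i$ has expectation zero by Case (1).
The primed family of vectors is an independent copy of the unprimed one, so
\begin{equation}
 \mathrm{Cov}[k_i,k_j]=\E[k_ik_j]
 =\sum_{a,b}\left(\E\left[v^{(i)}_av^{(j)}_b\right]\right)^2\ge0 .
\end{equation}
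Summing over $i$ and $j$ gives Eq.~\eqref{eq:sum}. \qed

\end{document}
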